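# Unbiased Synthetic Responses Beyond the End of Follow-up in Censored Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$ be right censored at a recorded limit $C$, with $\varepsilon$ independent of $(X,C)$. The classical synthetic responses recover the conditional mean only if follow-up reaches the end of the support of $Y$. We show that in this model the requirement can be removed. For every error law whose support is bounded below, there is a smooth transformation of the censored response whose conditional mean is exactly $m(X)$, provided that $C$ exceeds the lowest possible response by a fixed standardized margin. The transformation depends on the error law, the scale and the margin, but not on $m$. Neither $m$ nor the error law has to be smooth.

Suppose further that the errors are homoscedastic, that they and $m(X)-C$ are bounded, and that a positive fraction of the units cannot reach their limit. Then a suitable transformation can be learned from two censored responses per unit, with bias of order $n^{-1/2}$, without observing $X$. The untruncated mean is estimated at the parametric rate, and linear smoothers keep their complete-data rates.

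KEY WORDS: Beurling–Malliavin theorem; Limited follow-up; Nonparametric regression; Omitted covariates; Right censoring; Synthetic data.

## 1 Introduction

Let $Y$ be a response and $X$ a covariate with values in an arbitrary measurable space. We observe $Z=\min(Y,C)$ and the limit $C$, as happens with administrative censoring, top-coding and, after a change of sign, detection limits. We assume that

$$Y=m(X)+\sigma(X)\varepsilon,\tag{1.1}$$

where $\varepsilon$ has mean zero and distribution $F$, and is independent of $(X,C)$. The dependence between $C$ and $X$ is unrestricted.

When follow-up is limited, the upper tail of $Y$ given $X=x$ is never observed for some $x$. Van Keilegom and Akritas (1999) showed that under (1.1) it can be borrowed from covariate values at which censoring is light. Heuchenne and Van Keilegom (2005), whose paper is our starting point, used this to estimate location functionals, with a theory for a truncated version of $m(x)$. Related estimators are due to Lewbel and Linton (2002) and Chen, Dahl and Khan (2005), and Ding and Nan (2015) treat the linear model. These methods first locate the conditional distribution at $x$ and then attach the missing tail. They therefore need all of $X$ to be observed, and $m$ to be smooth or parametric. This remains so if the target is only $E(Y)$ or the regression on one component of $X$.

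Synthetic responses do not have this drawback. A synthetic response is a function $Y^*$ of the censored observation with $E(Y^*|X)=E(Y|X)$. It can be averaged, or regressed on any part of $X$, by methods for complete data. The constructions of Koul, Susarla and Van Ryzin (1981) and Leurgans (1987) do not involve $m$, but they divide by the probability of remaining uncensored, which vanishes after the end of follow-up. Doubly robust versions keep this positivity condition (Sandqvist, 2024). Imputation, as in Buckley and James (1979), Fan and Gijbels (1994) and Heuchenne and Van Keilegom (2007), again requires an estimate of the regression at each censored point.

We ask whether the transfer of the tail can be carried out by one fixed transformation that does not involve $m$. This amounts to solving

$$\int\psi(a+t)\,dF(t)=a\tag{1.2}$$

over a range of values of $a$, with a function $\psi$ that vanishes on the censored half-line $[0,\infty)$. For an error law bounded below, the convolution theorem of Titchmarsh (1926) gives approximate solutions, but with no bound on their size. Exact inversion of a convolution requires a lower bound on the Fourier transform (Ehrenpreis, 1960), and such a bound fails for every infinitely differentiable density with compact support.

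Our first result is that (1.2) nevertheless has an exact, smooth solution for **every** $F$ whose support has a finite lower endpoint $e_-$. The solution is valid for all $a\le -e_--\eta$, with $\eta>0$ arbitrary. The condition on $F$ holds automatically when $Y\ge0$.

Our second result concerns unknown $F$. Suppose that the model is homoscedastic and bounded, that the same margin condition holds, and that some units cannot be censored. We need not know which units these are. Then two censored responses per unit give a root-$n$ estimator of $E(Y)$, and a bounded transformation with bias of order $n^{-1/2}$, even if no covariate is recorded.

For uncensored pairs, recovering the two component laws is the problem of Kotlarski (1967); see also Li and Vuong (1998). Cho, Luo and Xiao (2024) use a finite lower endpoint to treat ordered measurements. For censored pairs, Honoré (1992) and Khan, Ponomareva and Tamer (2016) study slope coefficients by eliminating the unit effect, whereas our target includes the mean of that effect. Obtaining averages over latent effects from an integral equation such as (1.2) is a familiar idea; see Bonhomme (2012). What is new here, to our knowledge, is that the equation is solvable for every error law bounded below, and that in the paired model one solution is stable when the error law is unknown.

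Section 2 describes the method and Section 3 states the results. Section 4 gives an explicit transformation and shows by examples why the main assumptions are needed. The proofs are in the Appendix.

## 2 Notations and description of the method

Put

$$A=\frac{m(X)-C}{\sigma(X)},\qquad U=\frac{Z-C}{\sigma(X)}=\min(A+\varepsilon,0).$$

Let $Q$ be the law of $A$, and let $e_-$ and $e_+$ be the endpoints of the support of $F$. We use the same letter for a law and its distribution function, and we write

$$T_Ff(a)=\int f(a+t)\,dF(t).$$

An *exponential polynomial* is a finite real linear combination of functions $y^je^{\lambda y}$, with $j\ge0$ an integer and $\lambda$ real. For fixed positive constants $B$, $\eta$ and $p$, let

$$I(F)=\{a\in[-B,B]:F(-a-\eta)\ge p\}.$$

A unit with $A\in I(F)$ has probability at least $p$ of responding at least $\eta$ standardized units below its limit.

If $\psi$ vanishes on $[0,\infty)$, then $\psi(U)=\psi(A+\varepsilon)$. Hence

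$$Y^*=C+\sigma(X)\,\psi\Big(\frac{Z-C}{\sigma(X)}\Big)\tag{2.1}$$

satisfies

$$E(Y^*|X,C)-m(X)=\sigma(X)\{T_F\psi(A)-A\}.\tag{2.2}$$

We describe two ways to choose $\psi$ from data. In both, a near-minimizer is a function whose criterion is within $1$ of the infimum. We write $\hat Y^*$ for (2.1) with estimates in place of $\psi$ and $\sigma$.

*From preliminary estimators.* Suppose that estimators $\hat F$ and $\hat\sigma>0$ are available, with a known rate $\delta_n\to0$. Let $\|f\|_{BL}$ be the sum of the supremum norm and the Lipschitz constant of $f$, and let $d_{BL}$ be the dual distance between laws. Put

$$\hat I=\{a\in[-B,B]:\hat F(-a-\eta/2)\ge p/2\}.$$

Among Lipschitz functions vanishing on $[0,\infty)$, let $\hat\psi_1$ be a near-minimizer of the convex criterion

$$\|\psi\|_{BL}+\delta_n^{-1}\sup_{a\in\hat I}|T_{\hat F}\psi(a)-a|.\tag{2.3}$$

A supremum over the empty set is taken to be zero.

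*From pairs, without covariates.* Let $\sigma\equiv1$, so that any constant scale is part of $F$. Each of $n$ independent, identically distributed units gives two responses

$$Y_j=m(X)+\varepsilon_j,\qquad j=1,2,\tag{2.4}$$

both censored at $C$. The errors are independent, have law $F$, and are independent of $(X,C)$. Only $C$ and $U_j=\min(A+\varepsilon_j,0)$ are used.

Let $\mathcal M$ be the set of all pairs $\theta=(Q,F)$ of laws on $[-B,B]$ such that $F$ has mean zero. Let $H_\theta$ be the distribution function of $(U_1,U_2)$, let $\hat H$ be its empirical version, and define

$$d(H,H')=(2B+1)^{-2}\int_{[-2B,1]^2}|H-H'|.$$

The set $\mathcal M$ is weakly compact, so $d(H_{\tilde\theta},\hat H)$ has a minimizer $(\hat Q,\hat F)$ over $\tilde\theta\in\mathcal M$. We estimate $E(Y)$ by

$$\hat\mu=n^{-1}\sum_{i=1}^nC_i+\int a\,d\hat Q(a).$$

For $0<\alpha<1$, put $t_\alpha=1/2+\{\log(1/\alpha)/2\}^{1/2}$. Let $\mathcal I_\alpha$ be the convex hull of

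$$\Big\{\int a\,d\tilde Q(a):\ \tilde\theta=(\tilde Q,\tilde F)\in\mathcal M,\ d(H_{\tilde\theta},\hat H)\le t_\alpha n^{-1/2}\Big\}.$$

Neither $\hat\mu$ nor $\mathcal I_\alpha$ depends on $\eta$ or $p$. Finally, among continuous functions on $[-2B,\infty)$ vanishing on $[0,\infty)$, let $\hat\psi_2$ be a near-minimizer of

$$J_n(\psi)=\|\psi\|_\infty+\sup_{\tilde\theta\in\mathcal M}\ \frac{\sup_{a\in I(\tilde F)}|T_{\tilde F}\psi(a)-a|}{d(H_{\tilde\theta},\hat H)+n^{-1/2}}.\tag{2.5}$$

## 3 Asymptotic results

The assumptions are listed in the Appendix. In brief, (A1) says that the errors are bounded below and the scale is bounded, and (A2) says that $A\in I(F)$. Assumption (A3) concerns the paired model: the errors are bounded, and a positive fraction of the units cannot reach their limit.

The first theorem is exact, and the others rest on it.

**Theorem 3.1** *Let $F$ be any distribution with $e_->-\infty$, let $\eta>0$, and let $g$ be an exponential polynomial. There is an infinitely differentiable function $\psi$, vanishing on $[0,\infty)$, such that*

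$$T_F\psi(a)=g(a)\qquad\text{for all }a\le-e_--\eta.$$

*In particular, under (A1) and (A2), the choice $g(a)=a$ gives a response (2.1) for which $Y^*-C$ is bounded and $E(Y^*|X,C)=m(X)$.*

**Theorem 3.2** *Assume (A1), (A2) and $d_{BL}(\hat F,F)+\|\hat\sigma-\sigma\|_\infty=O_P(\delta_n)$. Let $\hat Y^*$ be formed with $\hat\psi_1$ and $\hat\sigma$ from a new, independent observation. Then, uniformly over the values of that observation outside a null set,*

$$|\hat Y^*-C|=O_P(1),\qquad |E(\hat Y^*|X,C,\hat F,\hat\sigma)-m(X)|=O_P(\delta_n).$$

The next theorem is deterministic. It shows that one transformation works for every model that nearly reproduces the law of the censored pairs. The competing model $\tilde\theta$ need not satisfy the margin condition or have any uncensored units.

**Theorem 3.3** *Assume (A1)–(A3), let $\theta=(Q,F)$ be the true pair, and let $g$ be an exponential polynomial. There are a constant $K$ and an infinitely differentiable $\psi$, vanishing on $[0,\infty)$, such that for every $\tilde\theta=(\tilde Q,\tilde F)\in\mathcal M$,*

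$$\sup_{a\in I(\tilde F)}|T_{\tilde F}\psi(a)-T_{\tilde F}g(a)|\le K\,d(H_{\tilde\theta},H_\theta),\tag{3.1}$$

$$\Big|\int g\,d(\tilde Q*\tilde F)-\int g\,d(Q*F)\Big|\le K\,d(H_{\tilde\theta},H_\theta).\tag{3.2}$$

*Both $K$ and $\psi$ depend only on $\theta$, $g$, $B$, $\eta$ and $p$.*

**Theorem 3.4** *Assume (A1)–(A3).*

*(i) If $E(C^2)<\infty$, then $E\{\hat\mu-E(Y)\}^2=O(n^{-1})$.*

*(ii) The interval $\mathcal I_\alpha$ has expected length $O(n^{-1/2})$. It covers $E(Y-C)$ with probability at least $1-\alpha$ for every $n$, and this coverage holds throughout $\mathcal M$.*

*(iii) We have $\|\hat\psi_2\|_\infty=O_P(1)$ and $\sup_{a\in I(F)}|T_F\hat\psi_2(a)-a|=O_P(n^{-1/2})$.*

**Corollary 3.5** *Form $\hat Y_1^*,\ldots,\hat Y_n^*$ from a further independent sample of single responses. Use either $\hat\psi_1$ under the assumptions of Theorem 3.2, or $\hat\psi_2$ under those of Theorem 3.4, in which case put $\delta_n=n^{-1/2}$. For any weights $\ell=(\ell_1,\ldots,\ell_n)$ that depend only on the covariates and limits of this sample,*

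$$\sum_{i=1}^n\ell_i\{\hat Y_i^*-m(X_i)\}=O_P\big(\|\ell\|_2+\delta_n\|\ell\|_1\big).$$

*If $\delta_n=n^{-1/2}$, this is $O_P(\|\ell\|_2)$, the order obtained with uncensored responses.*

**Remark 3.6** Let $W$ be the recorded part of $X$. When $\delta_n=n^{-1/2}$, Corollary 3.5 shows that least squares, series and local polynomial estimators based on $W$ keep their usual pointwise rates. The rest of $X$ may be unobserved, and may influence both $Y$ and $C$. The function $m$ itself only has to be measurable.

**Remark 3.7** Theorem 3.1 also applies when one observes only $Z$ and $\Delta=I(Y\le C)$. Let $S(y|x)=P(C\ge y|X=x)$, and choose $c(x)$ with $S(c(x)|x)>0$. If (A2) holds with $c(X)$ in place of $C$, then

$$c(X)+\frac{\Delta\,\sigma(X)}{S(Z|X)}\,\psi\Big(\frac{Z-c(X)}{\sigma(X)}\Big)$$

has conditional mean $m(X)$ given $X$, because the weight is used only for $Z<c(X)$. This is a version of the Koul–Susarla–Van Ryzin response that needs no condition on the upper support of $C$.

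**Remark 3.8** The rate $n^{-1/2}$ is the best possible even without censoring. However, the constants depend on the true laws and can be large, and we claim no uniform rate over all laws satisfying (A1)–(A3). We do not obtain a limit distribution, or an efficient algorithm for (2.5).

## 4 Examples

*An explicit transformation.* Let $F$ be uniform on $[-1/2,1/2]$, and let $0<\eta<1/2$. Put $\psi=0$ on $[0,\infty)$ and $\psi=1/(2\eta)-1$ on $(-\eta,0)$. For $y\le-\eta$, put $\psi(y)=\psi(y+1)-1$. Then $T_F\psi(a)=a$ at $a=1/2-\eta$, and $T_F\psi$ has derivative $1$ to the left of that point. So (1.2) holds for all $a\le1/2-\eta$. Censored responses are left at $C$, and the missing tail is supplied by the responses that fall just below $C$.

The remaining examples show what fails without the assumptions. Their errors can be centred by moving a constant, or a multiple of the scale, into the location.

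*Errors that are not bounded below.* If $F$ is normal and $\psi$ is bounded, then $T_F\psi$ is bounded and real analytic, so (1.2) holds on no interval.

Even identification can fail. Let $F(t)=e^t$ for $t\le0$, and let $C=0$. Give half of the units location $-1$, and give the others locations $a\in[1,2]$. For the latter, the joint law of $k$ censored responses is a polynomial of degree $k$ in $e^{-a}$. The function $a$ is not such a polynomial. Hence there are two laws on $[1,2]$ with different means and the same first $k$ moments of $e^{-a}$. No fixed number of responses per unit identifies $E(Y)$.

*An unobserved scale.* Let $Y=\sigma\varepsilon$, with $\varepsilon$ uniform on $[0,1]$ and $C=1$. Give half of the units $\sigma=1/2$, and the others $\sigma\in[2,3]$. For the latter, the joint law of $k$ censored responses is a polynomial of degree $k$ in $1/\sigma$. As before, $E(Y)$ is not identified for any fixed $k$. Thus Theorem 3.4 does not extend to a scale that varies in an unknown way between units.

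*One response per unit, with $F$ unknown.* For small $|t|$, the polynomial

$$\{(x+1)(x+2)(x+3)(x+4)+t(x^4-x^3)\}/120$$

has four negative roots and equals $1$ at $x=1$. It is therefore a product of two probability generating functions of laws with support $\{0,1,2\}$. Take these as the laws of the location and the error, and let $C=5/2$. Every unit can respond below its limit, and some units cannot be censored. Yet the law of $Z$ does not depend on $t$, while $E(Y)$ does.

*The support conditions.* Suppose that $A+e_->0$ with positive probability. The locations of these units can be increased without changing the data. Similarly, suppose that $a_-+e_+>0$, where $a_-$ is the lower endpoint of $Q$. Then the upper end of the error law can be moved to the right without changing the data. So the support conditions in (A2) and (A3) are needed for identification, apart from the cases of equality, which we do not treat.

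## Appendix: Proofs of main results

The assumptions are as follows.

(A1) Model (1.1) holds with $m$ measurable, $\sigma$ positive and bounded, $\varepsilon$ independent of $(X,C)$, $E(\varepsilon)=0$ and $e_->-\infty$.

(A2) $A\in I(F)$ almost surely.

(A3) The paired model (2.4) holds, $F$ is supported in $[-B,B]$, and $P(A+e_+<0)>0$.

We write $z=s+iy$ for points of the upper half-plane, and $K$ for constants that may change from line to line. A function $\omega\ge0$ on $\mathbb R$ is called *admissible* if it is Lipschitz with constant $1$ and $\int\omega(s)(1+s^2)^{-1}ds<\infty$. Besides standard facts on Hardy spaces, we use two classical theorems.

**Multiplier theorem** (Beurling and Malliavin, 1962; see also Mashreghi, Nazarov and Havin, 2006). *If $\omega$ is admissible and $\kappa>0$, there is a nonzero $f\in L^2$, supported in $[0,\kappa]$, such that $|\int e^{ist}f(t)\,dt|\le e^{-\omega(s)}$ for all real $s$.*

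**Minimum principle** (Beurling, 1965; Dahlberg, 1976). *Let $h\ge0$ be harmonic in the upper half-plane, with $h(iy)/y\to0$ as $y\to\infty$. For every $b>0$, the set $\{s+iy:h(s+iy)>by\}$ has finite measure with respect to $(1+s^2+y^2)^{-1}ds\,dy$.*

Three lemmas lead to an inverse of convolution with an arbitrary law on a half-line, up to a kernel of small support. We divide by the Fourier transform along a curve that passes above most of its zeros, and we make the kernel's transform vanish at the remaining zeros. Inversion along such curves is familiar from abstract Cauchy problems (Chazarain, 1971). The use of a sawtooth argument in Lemma A.2 comes from work on Beurling–Malliavin majorants; see Havin and Mashreghi (2003).

**Lemma A.1** *Let $P$ be a probability law whose support has minimum $0$. Let $\Phi(z)=\int e^{izt}dP(t)$ and $\kappa>0$. There are admissible functions $\Omega$ and $\Omega^*$, and a factorization $\Phi=\Theta\Phi_1$ in the upper half-plane, with the following properties.*

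*(i) $\Omega(s)\ge\log(e+|s|)$, and $\Omega^*-k\Omega$ is bounded below for every $k$.*

*(ii) $\Theta$ is a Blaschke product, possibly constant, which is holomorphic across $\mathbb R$ and satisfies $0\le(\arg\Theta)'\le50\kappa$ there.*

*(iii) $\Phi_1$ is holomorphic, and $|\Phi_1(s+iy)|\ge e^{-98\kappa y}$ whenever $y\ge2\Omega(s)$.*

**Proof.** Let $z_j=s_j+iy_j$ be the zeros of $\Phi$ in the upper half-plane, repeated according to multiplicity. Since $|\Phi|\le1$, we have $\sum_jy_j/(1+|z_j|^2)<\infty$, and the canonical factorization gives

$$-\log|\Phi(z)|=\beta y+\int\frac{y\,d\rho_0(t)}{|z-t|^2}+\sum_j\log\frac{|z-\bar z_j|}{|z-z_j|}.\tag{A.1}$$

Here $\beta\ge0$, and $\rho_0$ is a positive measure with $\int(1+t^2)^{-1}d\rho_0<\infty$. For every $u>0$,

$$e^{-\beta y}\ge\Phi(iy)\ge e^{-uy}P([0,u]),$$

and therefore $\beta=0$.

Let $t_j=|z_j|$ if $s_j\ge0$, and $t_j=-|z_j|$ otherwise. Then $|t_j-z_j|\le2y_j$. Let $\rho$ be $\rho_0$ plus a mass $y_j$ at each $t_j$, so that $\int(1+t^2)^{-1}d\rho<\infty$. Put

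$$w(z)=\int|z-t|^{-2}\,d\rho(t).$$

The function $yw(z)$ is nonnegative and harmonic, and $w(iy)\to0$ by dominated convergence. The minimum principle therefore applies to each open set $E_b=\{w>b\}$. Define

$$\omega_b(s)=\max\big[0,\ \sup\{y'-|s-s'|:s'+iy'\in E_b\}\big].$$

We claim that $\omega_b$ is admissible. If $z'=s'+iy'\in E_b$ and $0<y<y'-|s-s'|$, then for real $t$,

$$|z-t|\le y'+|s'-t|\le\sqrt2\,|z'-t|.$$

Hence the region $\{0<y<\omega_b(s)\}$ lies in $E_{b/2}$, and has finite measure with respect to $(1+s^2+y^2)^{-1}ds\,dy$. In particular, $\omega_b$ is not identically infinite. Being a supremum of functions with Lipschitz constant $1$, it is finite and has the same Lipschitz constant. On the region just considered we then have $y\le\omega_b(0)+|s|$, and the claim follows.

For an integer $k\ge1$ we have $w(s+iky)\ge k^{-2}w(s+iy)$, so $\omega_{\kappa/k^2}\ge k\omega_\kappa$. Choose $c_k$ such that

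$$\int\{\omega_{\kappa/k^2}(s)-c_k\}_+\,(1+s^2)^{-1}ds\le2^{-k}.$$

The functions

$$\Omega(s)=\max\{\omega_\kappa(s),\log(e+|s|)\},\qquad \Omega^*(s)=\max\Big[(1+|s|)^{1/2},\ \sup_k\{\omega_{\kappa/k^2}(s)-c_k\}_+\Big]$$

are admissible and satisfy (i). Since $E_\kappa$ is open,

$$w(s+iy)\le\kappa\qquad\text{for }y\ge\Omega(s).\tag{A.2}$$

Let $\Theta$ be the Blaschke product of the zeros with $y_j>\Omega(s_j)$. These have $y_j>1$, so $\Theta$ is holomorphic across $\mathbb R$. For such a zero and real $s$,

$$\Omega(s)\le y_j+|s-s_j|\le2|s-z_j|,$$

and hence $|s+i\Omega(s)-t_j|\le5|s-z_j|$. By (A.2),

$$(\arg\Theta)'(s)=\sum_{y_j>\Omega(s_j)}\frac{2y_j}{|s-z_j|^2}\le50\,w\{s+i\Omega(s)\}\le50\kappa.$$

This proves (ii).

Finally, let $y_j\le\Omega(s_j)$ and $y\ge2\Omega(s)$. Then $y-y_j\ge y_j-2|s-s_j|$. It follows that $y_j\le3|z-z_j|$ and $|z-t_j|\le7|z-z_j|$. Therefore

$$\log\frac{|z-\bar z_j|}{|z-z_j|}=\frac12\log\Big(1+\frac{4yy_j}{|z-z_j|^2}\Big)\le\frac{98\,yy_j}{|z-t_j|^2}.$$

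For $\Phi_1=\Phi/\Theta$, formulas (A.1) and (A.2) now give $-\log|\Phi_1(z)|\le98\,y\,w(z)\le98\kappa y$. ∎

**Lemma A.2** *Let $\Theta$ satisfy Lemma A.1(ii). There is a nonzero holomorphic function $G$ in the upper half-plane, with $|G(z)|\le K(1+|z|^2)$, whose boundary values satisfy*

$$\overline{\Theta(s)G(s)}=e^{-100i\kappa s}G(s)\qquad\text{for almost all }s.\tag{A.3}$$

**Proof.** The function $\gamma(s)=50\kappa s-\frac12\arg\Theta(s)$ has derivative in $[25\kappa,50\kappa]$. Let $\gamma_0\in[0,\pi)$ be its remainder modulo $\pi$. All jumps of $\gamma_0$ are downward, so

$$\gamma_0(s+t)-\gamma_0(s)\le50\kappa t\qquad\text{for }t>0.$$

The Poisson integral $v$ of $\gamma_0$ thus satisfies $0<v<\pi$ and $\partial v/\partial s\le50\kappa$.

Let $G$ be the exponential of a holomorphic function with imaginary part $v$. Then $G$ maps the upper half-plane into itself, and the Herglotz representation gives $|G(z)|\le K(1+|z|^2)$ for $y\ge1$. By the Cauchy–Riemann equations,

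$$\frac{\partial}{\partial y}\log|G|=-\frac{\partial v}{\partial s}\ge-50\kappa.$$

Hence $|G(s+iy)|\le e^{50\kappa}|G(s+i)|$ for $0<y<1$, and the growth bound holds everywhere. On the boundary, $\bar G=e^{-2i\gamma}G=e^{-100i\kappa s}\Theta G$. Multiplying by $\bar\Theta$ gives (A.3). ∎

**Lemma A.3** *Let $P$ be a probability law whose support has minimum $0$. Let $u>0$, and let $g$ be an exponential polynomial. There is a real $\zeta\in C^\infty(\mathbb R)$, supported in $[-u,\infty)$, such that $\nu=P*\zeta$ is supported in $[-u,u]$ and*

$$\int\nu(v)\,dv=1,\qquad\int g(a+v)\nu(v)\,dv=g(a)\quad\text{for all }a.\tag{A.4}$$

**Proof.** Apply Lemmas A.1 and A.2 with $\kappa=u/101$. Let $f$ be given by the multiplier theorem for $\Omega^*$ and $\kappa$, and put $M(z)=\int e^{izt}f(t)\,dt$. By Lemma A.1(i), $M$ decreases faster than every power on $\mathbb R$, so $f$ is smooth. Consequently both $M$ and $M^\#(z)=e^{i\kappa z}\overline{M(\bar z)}$ decrease faster than every power in the closed upper half-plane.

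We need a stronger bound near the real axis. Let $0<y\le2\Omega(s)$. Seen from $s+iy$, the interval $|t-s|\le\Omega(s)/2$ has harmonic measure at least $(2/\pi)\arctan(1/4)>1/8$. On this interval $\Omega(t)\ge\Omega(s)/2$. Also, $\log|M|$ is at most the Poisson integral of $-\Omega^*\le0$. Hence Lemma A.1(i) gives, for every $k$,

$$|M(s+iy)|\le K_k\,e^{-k\Omega(s)},\qquad0\le y\le2\Omega(s).\tag{A.5}$$

In the same region, $1+|z|\le Ke^{\Omega(s)}$.

The function $N=M\Theta G$ is nonzero and belongs to the Hardy space $H^2$. By (A.3), $e^{101i\kappa s}\overline{N(s)}$ is the boundary value of $M^\#G$, which also belongs to $H^2$. The Paley–Wiener theorem, applied to both functions, shows that

$$N(z)=\int e^{izt}\nu(t)\,dt$$

for some nonzero $\nu$ supported in $[0,101\kappa]=[0,u]$. The function $\nu$ is smooth, because $N$ decreases rapidly on $\mathbb R$.

Let $\Gamma$ be the curve $y=2\Omega(s)$, oriented from left to right, and put

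$$\zeta(t)=\frac1{2\pi}\int_\Gamma\frac{M(z)G(z)}{\Phi_1(z)}\,e^{-izt}\,dz.$$

By (A.5) and Lemma A.1(iii), this integral and all its derivatives in $t$ converge absolutely, uniformly for $t$ bounded above. So $\zeta$ is smooth. On and above $\Gamma$, the integrand is holomorphic and bounded by $K(1+|z|)^{-2}e^{y(t+98\kappa)}$. Closing the contour upward gives $\zeta(t)=0$ for $t\le-98\kappa$. By Fubini's theorem,

$$(P*\zeta)(t)=\frac1{2\pi}\int_\Gamma N(z)e^{-izt}\,dz.$$

By (A.5) the contour can be moved down to $\mathbb R$. Hence $P*\zeta=\nu$. Taking real or imaginary parts, we may assume that $\zeta$ and $\nu$ are real, with $\nu\ne0$.

It remains to obtain (A.4). Let $L(\lambda)=\int e^{\lambda v}\nu(v)\,dv$, a nonzero entire function. It suffices to make $L-1$ vanish to a sufficiently high order at $0$ and at the exponents of $g$.

Suppose that $L(\lambda_0)=0$ at one of these points. Convolve both $\zeta$ and $\nu$ with $e^{-\lambda_0t}I(t\ge0)$. This preserves both support conditions and divides $L$ by $\lambda_0-\lambda$. After finitely many such steps, $L$ is nonzero at all the points concerned. Now choose a real polynomial $R$ that agrees with $1/L$ to the required order at these points. Applying $R(-d/dt)$ to $\zeta$ and $\nu$ replaces $L$ by $RL$, and gives (A.4). ∎

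**Proof of Theorem 3.1.** Apply Lemma A.3 to the law of $\varepsilon-e_-$, with $u=\eta/2$. Put

$$\phi(y)=g(y-e_-)\,I(y\le-u),\qquad\psi(y)=\int\phi(y+v)\zeta(v)\,dv.$$

For $y$ in a bounded set, the integral is over a bounded interval. The function $\psi$ is smooth, and it vanishes for $y\ge0$. Moreover,

$$T_F\psi(a)=\int\phi(a+e_-+v)\nu(v)\,dv.$$

If $a+e_-\le-2u$, the indicator in $\phi$ equals $1$ on the support of $\nu$, and (A.4) gives $T_F\psi(a)=g(a)$.

Under (A2) we have $A\le-e_--\eta$ and $e_--B\le U\le0$. The last assertion now follows from (2.2). ∎

**Proof of Theorem 3.2.** Since $\hat F$ converges weakly to $F$ in probability, with probability tending to one

$$I(F)\subset\hat I\subset[-B,\,-e_--\eta/4].$$

Take $\psi$ from Theorem 3.1, with $g(a)=a$ and margin $\eta/4$. Put $\psi_0(y)=\psi\{\max(y,e_--B)\}$. Then $\|\psi_0\|_{BL}<\infty$ and $T_F\psi_0(a)=a$ on $\hat I$. The criterion (2.3) at $\psi_0$ is thus at most

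$$\|\psi_0\|_{BL}\{1+d_{BL}(\hat F,F)/\delta_n\}=O_P(1).$$

It follows that $\|\hat\psi_1\|_{BL}=O_P(1)$, and that

$$\sup_{a\in I(F)}|T_F\hat\psi_1(a)-a|\le\sup_{a\in\hat I}|T_{\hat F}\hat\psi_1(a)-a|+\|\hat\psi_1\|_{BL}\,d_{BL}(\hat F,F)=O_P(\delta_n).$$

The effect of estimating the scale is bounded by

$$|\hat\sigma\,\hat\psi_1(U\sigma/\hat\sigma)-\sigma\,\hat\psi_1(U)|\le|\hat\sigma-\sigma|\,(1+|U|)\,\|\hat\psi_1\|_{BL}.$$

Since $U$ and $\sigma$ are bounded, the result follows from (2.2). ∎

**Proof of Theorem 3.3.** Write $\delta=d(H_{\tilde\theta},H_\theta)$. All constants in $O(\delta)$ are independent of $\tilde\theta$. The function $\psi$ constructed below is also independent of $\tilde\theta$, so the left sides of (3.1) and (3.2) are bounded over $\mathcal M$. We may therefore assume that $\delta$ is small.

Let $a_-$ be the lower endpoint of $Q$, and put

$$c=-(a_-+e_-),\qquad u=\tfrac1{16}\min\{\eta,\,-(a_-+e_+)\},\qquad\tau=c-16u.$$

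By (A3), $u>0$. Subtract $a_-$ from $A$ and $e_-$ from the errors, in both models, and translate $g$ accordingly. The censoring point becomes $c$. By (A2) and (A3), both $Q$ and $F$ are now supported in $[0,\tau]$, and both supports contain $0$. We must find a $\psi$ that vanishes on $[c,\infty)$.

Put $V_j=A+\varepsilon_j$ and $\tilde V_j=\tilde A+\tilde\varepsilon_j$. Let $\phi$ be a smooth function with $\phi(v_1,v_2)=\phi(v_1\wedge c,v_2\wedge c)$. Then

$$E\phi(\tilde V_1,\tilde V_2)-E\phi(V_1,V_2)=O(\delta),\tag{A.6}$$

with a constant that depends only on the $C^2$ norm of $\phi$ on a fixed compact set. To see this, multiply $\phi$ by a cutoff in each variable that equals $1$ below $c$ and $0$ above $c+1$. Each expectation is then the integral of the mixed second derivative of the product against the distribution function of the censored pair.

*Step 1: the supports of the competing laws.* We have $P(V_1\le u/4)>0$. By (A.6), $P(\tilde V_1\le u/2)$ is bounded away from zero for small $\delta$. Cover the range of $\tilde A$ by a bounded number of intervals $[t,t+u/2)$. For one of them,

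$$P(t\le\tilde A<t+u/2,\ \tilde V_1\le u/2)\ge p_0,$$

where $p_0>0$ does not depend on $\tilde\theta$. Replace $\tilde A$ by $\tilde A-t$ and $\tilde\varepsilon_j$ by $\tilde\varepsilon_j+t$. This leaves $\tilde V_j$ unchanged, and only relabels $a$ in (3.1) by a bounded shift. Now

$$P(0\le\tilde A\le u/2)\ge p_0,\qquad P(\tilde\varepsilon_1\le u/2)\ge p_0.$$

In the true model, $V_1\ge0$ and $V_2\le V_1+\tau$. Applying (A.6) to smoothed indicators gives

$$P(\tilde V_1\le-u/2)+P(\tilde V_1\le u,\ \tilde V_2\ge\tau+3u)=O(\delta).$$

By independence, the last two displays imply

$$P(\tilde A<-u)+P(\tilde\varepsilon_1<-u)+P(\tilde\varepsilon_1>\tau+3u)=O(\delta).\tag{A.7}$$

In the present coordinates, the points $a$ in (3.1) lie in a fixed bounded set and satisfy $\tilde F(c-a-\eta)\ge p$. For small $\delta$, (A.7) forces $c-a-\eta\ge-u$, and so

$$a\le c-15u.\tag{A.8}$$

Replace $\tilde A$ by $\max(\tilde A,-u)$, and project each $\tilde\varepsilon_j$ onto $[-u,\tau+3u]$. By (A.7), this changes their laws by $O(\delta)$ in total variation. It preserves (A.6), and changes the quantities to be bounded by $O(\delta)$. From now on we use these modified laws.

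*Step 2: a common approximate inverse.* In the rest of this proof, juxtaposition of measures or functions on $\mathbb R$ denotes convolution. All supports are bounded below, so these convolutions are well defined, commutative and associative.

Apply Lemma A.3 to $P=QF$, with the present $u$ and $g$. This gives $\zeta$ and $\nu=QF\zeta$. Put

$$\nu_2=\nu\nu,\qquad\xi=Q\zeta\nu,\qquad r=\tilde F\xi.$$

Then $F\xi=\nu_2$, the function $\xi$ is supported in $[-2u,\infty)$, and $r$ is supported in $[-3u,\infty)$. We claim that

$$r(y)=O(\delta)\qquad\text{uniformly for }5u<y\le c-4u.\tag{A.9}$$

Write $[\alpha;\beta,\gamma]$ for the image of the product measure $\alpha\otimes\beta\otimes\gamma$ under the map $(a,t_1,t_2)\mapsto(a+t_1,a+t_2)$. The convolution of two such measures is obtained by convolving their corresponding entries. The laws of $(V_1,V_2)$ and $(\tilde V_1,\tilde V_2)$ are $[Q;F,F]$ and $[\tilde Q;\tilde F,\tilde F]$. Convolving each with

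$$R=[\tilde F\zeta;\ \tilde Q\zeta,\ Q\zeta]$$

gives, with $\tilde\nu=\tilde Q\tilde F\zeta$,

$$D=[Q\tilde F\zeta;\ F\tilde Q\zeta,\ \nu],\qquad\tilde D=[\tilde\nu;\ \tilde\nu,\ \tilde FQ\zeta].$$

We identify these measures with their densities. The density $R$ is smooth and supported in $[-4u,\infty)^2$, and its derivatives are locally bounded uniformly in $\tilde\theta$. Applying (A.6) to $\phi(v)=R(y-v)$ gives

$$\tilde D(y_1,y_2)=D(y_1,y_2)+O(\delta)\qquad\text{for }y_1,y_2\le c-4u.$$

The second entry of $D$ is supported in $[-2u,\infty)$, and the third in $[-u,u]$. Hence $D(y_1,y_2)=0$ when $y_2-y_1>3u$. For $|y_1|\le2u$ and $5u<y_2\le c-4u$, we obtain

$$\int\tilde\nu(a)\,\tilde\nu(y_1-a)\,(\tilde FQ\zeta)(y_2-a)\,da=O(\delta).\tag{A.10}$$

The function $\tilde\nu$ vanishes below $-3u$, so only its values on $[-3u,5u]$ enter (A.10). On that interval, (A.6) gives

$$\tilde\nu(y)=E\zeta(y-\tilde V_1)=\nu(y)+O(\delta).$$

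We may therefore replace $\tilde\nu$ by $\nu$ in (A.10). Now integrate over $|y_1|\le2u$. For $|a|\le u$ we have $\int_{-2u}^{2u}\nu(y_1-a)\,dy_1=1$. The left side becomes $(\nu\tilde FQ\zeta)(y_2)=r(y_2)$, and (A.9) follows.

*Step 3: extension past the censoring point.* Let $r_0$ equal $r$ on $(-\infty,5u]$ and zero elsewhere. Since $Fr=\tilde F\nu_2$, we can write

$$h=\tilde F\nu_2-Fr_0=F(r-r_0).$$

The first expression shows that $h$ is supported in $[-3u,\tau+5u]$. Since $\tau+5u\le c-4u$ and $F$ is supported in $[0,\infty)$, the second expression and (A.9) show that $\|h\|_\infty=O(\delta)$.

Put $\xi_1=\nu_2\xi$, which is supported in $[-4u,\infty)$. Convolving the definition of $h$ with $\xi$ gives

$$\tilde F\xi_1=\nu_2r_0+\xi h=\nu_2r_0+O(\delta),\tag{A.11}$$

uniformly on every bounded set. The function $\nu_2r_0$ is supported in $[-5u,7u]$.

*Step 4: proof of (3.1).* Define

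$$\psi(y)=\int I(y+v\le c-4u)\,(T_Fg)(y+v)\,\xi_1(v)\,dv.$$

This function is smooth, vanishes on $[c,\infty)$, and does not depend on $\tilde\theta$. Let $a\le c-11u$ range over a fixed bounded set. Then $a+v\le c-4u$ on the support of $\nu_2r_0$. Using in turn (A.11), the bound on $h$ and (A.4), we find

$$\begin{aligned}
T_{\tilde F}\psi(a)&=\int I(a+v\le c-4u)\,(T_Fg)(a+v)\,(\tilde F\xi_1)(v)\,dv\\
&=\int g(a+v)\,(\nu_2Fr_0)(v)\,dv+O(\delta)\\
&=\int g(a+v)\,(\nu_2\nu_2\tilde F)(v)\,dv+O(\delta)\\
&=T_{\tilde F}g(a)+O(\delta).
\end{aligned}\tag{A.12}$$

Together with (A.8), this proves (3.1).

*Step 5: proof of (3.2).* We first show that $\tilde Q$ has little mass outside the range of (A.12). Let

$$q(y)=\int I(y+v\le c-14u)\,\xi(v)\,dv.$$

This function is smooth and vanishes for $y\ge c-12u$. Hence $T_{\tilde F}q(a)=0$ for $a\ge c-11u$. Since $F\xi=\nu_2$, we also have $T_Fq(a)=1$ for $a\le\tau$. By conditional independence and (A.6),

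$$\begin{aligned}
P(\tilde A\ge c-11u)&\le\int(1-T_{\tilde F}q)^2\,d\tilde Q=E\big[\{1-q(\tilde V_1)\}\{1-q(\tilde V_2)\}\big]\\
&=\int(1-T_Fq)^2\,dQ+O(\delta)=O(\delta).
\end{aligned}$$

Integrating (A.12) against $\tilde Q$ now gives $Eg(\tilde V_1)=E\psi(\tilde V_1)+O(\delta)$. By (A.6), $E\psi(\tilde V_1)=E\psi(V_1)+O(\delta)$. Finally, (3.1) with $\tilde\theta=\theta$ and (A2) give $E\psi(V_1)=Eg(V_1)$. This proves (3.2). ∎

**Proof of Theorem 3.4.** Let $D_n=d(\hat H,H_\theta)$. The variance of $\hat H$ at any point is at most $1/(4n)$, so $E(D_n^2)\le1/(4n)$. Changing one unit changes $D_n$ by at most $1/n$. The bounded differences inequality therefore gives $P(D_n>t_\alpha n^{-1/2})\le\alpha$. This proves the coverage statement for every $\theta\in\mathcal M$.

Apply Theorem 3.3 with $g(y)=y$. The minimum distance fit is within $2D_n$ of $H_\theta$, so (3.2) gives

$$\Big|\int a\,d\hat Q(a)-E(A)\Big|\le2KD_n.$$

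Since $E(Y)=E(C)+E(A)$, this proves (i). By (3.2) again, the length of $\mathcal I_\alpha$ is at most $2K(t_\alpha n^{-1/2}+D_n)$. This completes (ii).

For (iii), note that $T_{\tilde F}g(a)=a$ throughout $\mathcal M$. Let $\psi$ be the function of Theorem 3.3, restricted to $[-2B,\infty)$. By (3.1) and the triangle inequality,

$$J_n(\psi)\le\|\psi\|_\infty+K(1+n^{1/2}D_n)=O_P(1).$$

Hence $J_n(\hat\psi_2)=O_P(1)$, which bounds $\|\hat\psi_2\|_\infty$. Taking $\tilde\theta=\theta$ in (2.5) gives

$$\sup_{a\in I(F)}|T_F\hat\psi_2(a)-a|\le J_n(\hat\psi_2)\,(D_n+n^{-1/2})=O_P(n^{-1/2}).$$

∎

**Proof of Corollary 3.5.** Condition on the data used to estimate the transformation, and on the covariates and limits of the new sample. The variables $\hat Y_i^*$ are then independent. By Theorem 3.2, or by Theorem 3.4(iii) and (2.2), their variances are uniformly $O_P(1)$ and their biases are uniformly $O_P(\delta_n)$. Chebyshev's inequality gives the first assertion. The second follows from $\|\ell\|_1\le n^{1/2}\|\ell\|_2$. ∎
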